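# ON THE SHARP HÖLDER DEPENDENCE OF A DEAD CORE ON A SIGN-CHANGING CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the null set of the solution of $-Ly+|y|^{q-1}y=u$, $0<q<1$, depends on a bounded control $u$ which may change sign. The dependence is measured by volume, on a compact set near which the controls vanish. We prove Hölder continuity with every exponent below a number $\theta_*(q)$, the same in all dimensions $N\ge2$. For $L=\Delta$ and a suitable compact set, we construct controls for which every exponent above $\theta_*$ fails. The number $\theta_*$ is expressed through ground states of Hill operators. It equals $1$ for $q\le1/3$ and for $q=1/2$, and it is less than $1$ for $1/3<q\le2/5$ and for $q>1/2$. It is discontinuous at each $q=1-2/j$, $j=3,4,\dots$, and tends to zero as $q\to1$. The critical exponent itself is left open.

*Key words and phrases.* Optimal control, semilinear equations, dead core, two-phase free boundary.

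## 1. Introduction.

Díaz, Mingazzini and Ramos [10] studied the minimization of a cost whose free boundary term is
$$J_1(u)=|S(y_u)\cap B|,$$
where the state $y_u$ solves
$$\begin{cases}-Ly+f(y)=u\chi_\omega&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega,\end{cases}\qquad f(t)=|t|^{q-1}t,\quad 0<q<1.\tag{1}$$
Here $S(y)=\{y\ne0\}$, $N(y)=\{y=0\}$, $|\cdot|$ is Lebesgue measure, and $\div$ will denote symmetric difference. We take a bounded $C^{1,1}$ domain $\Omega\subset\mathbb R^N$ with $N\ge2$, a nonempty open set $\omega\subset\Omega$ and a compact set $B\subset\Omega$. The operator
$$Ly=\sum a_{ij}\partial_{ij}y+\sum b_i\partial_iy,\qquad a_{ij}=a_{ji}\in C^1(\overline\Omega),\quad b_i\in L^\infty(\Omega),$$
is uniformly elliptic. If $|u|\le M$, then (1) has a unique solution. It lies in $W^{2,p}(\Omega)$ for all finite $p$, and $|y_u|\le M^{1/q}$ (see [9]).

The main tool of [10] is the continuity in measure of $u\mapsto N(y_u)$ on a class of nonnegative controls. We ask how much continuity there is when the sign restriction is removed. Example 1 of [10] shows that continuity can fail on the support of a flat control, so we observe the state away from that support. Given $M>0$ and an open set $D$ with $B\subset D\subset\Omega$, let
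$$U(M,D)=\{u\in L^\infty(\omega):\ |u|\le M,\ u=0\text{ a.e. in }\omega\cap D\}.$$
If $B\cap\overline\omega=\emptyset$, one can choose $D$ so that the last condition is void.

To describe the answer, put
$$\beta=\frac2{1-q},\qquad m=\text{the largest integer strictly below }\beta,\qquad s=\beta-m\in(0,1].$$
For each integer $2\le k\le m$, the equation
$$g''+\beta^2g=f(g)\tag{2}$$
has exactly one solution $g_k$ with $g_k(0)=0<g_k'(0)$ and first positive zero $\pi/k$ (Lemma 2.1). Let $\mu_k>0$ be such that $\mu_k^2$ is the lowest $2\pi$-periodic eigenvalue of $-d^2/dt^2+q|g_k|^{q-1}$. Define
$$\mu_*=\min_{2\le k\le m}\mu_k,\qquad \theta_*=\theta_*(q)=\min\Big\{1,\frac2{\beta-\mu_*}\Big\}.$$
Lemma 2.2 shows that $\mu_*<\beta$.

**Theorem 1.1.** *(i) For every $0<\theta<\theta_*$ there is $C=C(\theta,q,L,\Omega,B,D,M)$ such that*
$$|(N(y_u)\div N(y_{\tilde u}))\cap B|\le C\|u-\tilde u\|_{L^1(\omega)}^\theta\qquad\text{for all }u,\tilde u\in U(M,D).$$

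*(ii) Let $L=\Delta$. For any $\Omega$ and $\omega$ there are $B$, $D$, $M$ and $0\le\varphi\in C_c^\infty(\omega)$ with the following property. For every $\theta>\theta_*$ there are positive numbers $\varepsilon_n\to0$ and controls $u_n$ such that $u_n,\ u_n+\varepsilon_n\varphi\in U(M,D)$ and*
$$\varepsilon_n^{-\theta}\big(J_1(u_n+\varepsilon_n\varphi)-J_1(u_n)\big)\to+\infty.$$

Thus $\theta_*$ is the critical exponent both for the null set and for $J_1$. Since $\varphi$ is fixed, measuring $u-\tilde u$ in a stronger norm does not improve it.

**Theorem 1.2.** *(a) $\theta_*=1$ if $q\le1/3$ or $q=1/2$.*

*(b) $\theta_*<1$ if $1/3<q\le2/5$ or $q>1/2$.*

*(c) For every $q$,*
$$1-q<\theta_*\le\frac{1-q}{1-\sqrt{2s/\beta}}.$$
*In particular, $\theta_*/(1-q)\to1$ as $q\to1$, and also as $q\downarrow1-2/j$ for each integer $j\ge3$. Hence $\theta_*$ is discontinuous at all the points $1-2/j$, $j\ge3$.*

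So exponents close to $1$ are lost when the order of the reaction crosses $1/3$, are available again at $q=1/2$, and are lost for all larger $q$. This is caused by the change of sign (Remark 1). We do not decide the endpoint $\theta=\theta_*$, nor for which $q\in(2/5,1/2)$ one has $\theta_*=1$.

The classical way to estimate a free boundary in measure goes back to Caffarelli [4], Brezzi and Caffarelli [3] and Nochetto [16]. It uses the inclusion of $N(y)\setminus N(\tilde y)$ in the layer $\{0<|\tilde y|\le\|y-\tilde y\|_\infty\}$. For nonnegative solutions and $L=\Delta$, the layer estimate of Phillips [17] and Alt and Phillips [2] then gives the exponent $(1-q)/2$. Quasilinear versions, also for nonnegative solutions, are in [7] and [8]. The result of [10] allows general $L$ but gives no rate. By Theorem 1.2(c), our estimate always reaches more than twice the classical exponent.

Sign-changing solutions of $\Delta y=f(y)$ were studied by Fotouhi and Shahgholian [12], who analyzed their growth, their flat points and the planar homogeneous solutions. See also [13] for systems and [1] for quasilinear operators. Lemmas 2.1 and 3.2 below are versions of results in [12] and [13], proved here in the form we need. We know of no earlier rate of dependence of the null set in this two-phase problem, and of no earlier example excluding a Lipschitz rate.

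Our example is a small dead core at the vertex of the solution $r^\beta g_k(t)$. When $\beta$ is slightly larger than $k$, this solution is large and almost harmonic. The linearized absorption $f'(y)$ is then weak, and a perturbation reaches the dead core almost undamped. The solution containing the dead core is an analogue of a Hardt–Simon leaf [15].

For the upper estimate we use a monotonicity formula of Weiss type [18] and count non-conical scales as Cheeger and Naber do [5]. The idea of weighing the decay of the linearized equation against the dimension of the spine of a cone appears, for minimal hypersurfaces, in Chodosh, Mantoulidis and Schulze [6]. The two halves of Theorem 1.1 match because of a spectral inequality, Theorem 2.4, which requires no classification of cones in higher dimensions.

## 2. On the homogeneous solutions.

A *cone* is a nonzero $C^2$ solution $Z$ of $\Delta Z=f(Z)$ in $\mathbb R^N$ which is homogeneous of degree $\beta$. Its *spine* is the subspace of directions along which it is constant. Let $d\ge1$ be the codimension of the spine. In suitable orthogonal coordinates $x=(x',x'')\in\mathbb R^d\times\mathbb R^{N-d}$,
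$$Z=|x'|^\beta g(x'/|x'|),\qquad \Delta_Sg+\beta(\beta+d-2)g=f(g)\quad\text{on }\mathbb S^{d-1}.$$
Set
$$\lambda(Z)=\inf_{0\ne h\in H^1(\mathbb S^{d-1})}\frac{\int(|\nabla h|^2+q|g|^{q-1}h^2)}{\int h^2}\in(0,\infty),\tag{3}$$
with the conventions $0^{q-1}=\infty$ and $\infty\cdot0=0$. Let $\mu(Z)$ be the positive root of $\mu(\mu+d-2)=\lambda(Z)$. We shall often use the identity $q\beta=\beta-2$.

If $d=1$, the sphere consists of two points and there are no derivative terms. Then $g$ takes values in $\{0,\pm c_\beta\}$, where $c_\beta^{q-1}=\beta(\beta-1)$, and therefore $\mu(Z)=\beta-1$.

**Lemma 2.1.** *For $2\le k\le m$ the solution $g_k$ exists, is unique, and is odd about each of its zeros $j\pi/k$, $j\in\mathbb Z$. If $Z$ is a cone with $d=2$, then either $g$ has no zeros or $g$ is a translate of some $g_k$.*

*Proof.* Put $\gamma=(1+q)/2$. The energy $\mathcal E=g'^2+\beta^2g^2-|g|^{2\gamma}/\gamma$ is constant along a solution of (2), and $\mathcal E\ge0$ if the solution has a zero. In that case let $A$ be the positive root of $\beta^2A^2-A^{2\gamma}/\gamma=\mathcal E$. The parameter $\kappa=A^{q-1}/\gamma$ decreases from $\beta^2$ to $0$ as $\mathcal E$ increases from $0$ to $\infty$.

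On each component of $\{g\ne0\}$, the function $|g|$ forms a symmetric arch of height $A$. Writing $|g|=A\sin\phi$, we get
$$\phi'^2=\beta^2-\kappa R(\sin\phi),\qquad R(\tau)=\frac{1-\tau^{2\gamma}}{1-\tau^2}.\tag{4}$$
The length of the arch is
$$T(\kappa)=2\int_0^{\pi/2}\big(\beta^2-\kappa R(\sin\phi)\big)^{-1/2}d\phi.$$
This function is continuous and strictly increasing, and $T(0+)=\pi/\beta$. Also $T(\beta^2)=\pi$, since the arch with $\mathcal E=0$ is $c_\beta\sin^\beta t$.

A nonzero $2\pi$-periodic solution which has a zero and has $\mathcal E=0$ therefore consists of one or two such arches, and gives $d=1$. If $\mathcal E>0$, the zeros are simple and the arches alternate in sign. Periodicity then means $T(\kappa)=\pi/k$ for an integer $k$. This equation has a root $\kappa\in(0,\beta^2)$, necessarily unique, exactly when $1<k<\beta$. □

We next estimate (3) from above and from below.

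**Lemma 2.2.** $\displaystyle \mu_*^2\le\mu_m^2\le\min\Big\{1,\frac{(2+q)^2}8\Big\}\,(\beta^2-m^2).$

*Proof.* Let $g=g_m$ and $h=(g'^2+\beta^2g^2)^{1/2}>0$. Then $h'=f(g)g'/h$. Since $f(g)$ is absolutely continuous,
$$\int q|g|^{q-1}g'^2=-\int f(g)g''=\int\big(\beta^2|g|^{1+q}-|g|^{2q}\big).$$
Consequently
$$\int\big(h'^2+q|g|^{q-1}h^2\big)=\beta^2\int\Big((1+q)|g|^{1+q}-\frac{|g|^{2+2q}}{h^2}\Big).$$
With $X=\int|g|^{1+q}/\int h^2$, the Cauchy–Schwarz inequality gives $\mu_m^2\le\beta^2X(1+q-X)$.

Let $\ell=\int g'^2/\int g^2$. Poincaré's inequality on each arch gives $\ell\ge m^2$. Multiplying (2) by $g$ gives $X=(\beta^2-\ell)/(\beta^2+\ell)$. Hence
$$\mu_m^2\le\tfrac12(1+X)(1+q-X)(\beta^2-\ell).$$
The product $(1+X)(1+q-X)$ is at most $(2+q)^2/4$. It is also at most $1+q+X\le2$, because $X\le(\beta^2-m^2)/\beta^2\le2/\beta=1-q$. □

For the lower bound we use the interpolation inequality
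$$\frac n{2-r}\big(\|h\|_2^2-\|h\|_r^2\big)\le\|\nabla h\|_2^2,\qquad h\in H^1(\mathbb S^n),\quad n\ge1,\quad1\le r<2,\tag{5}$$
where the sphere carries its uniform probability measure. For (5), and for its use with Hölder's inequality to bound eigenvalues, see Dolbeault, Esteban and Laptev [11] and the references there.

**Lemma 2.3.** *Every cone with $d\ge2$ satisfies*
$$\lambda(Z)\ge\min\{\lambda_1,\lambda_2\},\qquad\lambda_1=qs(\beta+m+d-2),\quad\lambda_2=\frac{(d-1)\beta}2.$$

*Proof.* Each eigenvalue of $\mathcal T=\Delta_S+\beta(\beta+d-2)$ is either nonpositive or at least $\delta=s(\beta+m+d-2)$. Thus $\mathcal T^2\ge\delta\mathcal T$. Since $\mathcal Tg=f(g)$,
$$\delta\|g\|_{1+q}^{1+q}\le\int|g|^{2q}\le\|g\|_{1+q}^{2q},$$
so $\|g\|_{1+q}^{q-1}\ge\delta$. Hölder's inequality now gives
$$\int|g|^{q-1}h^2\ge\|g\|_{1+q}^{q-1}\|h\|_{1+q}^2\ge\delta\|h\|_{1+q}^2.$$
By (5) with $r=1+q$, the numerator in (3) is at least $\lambda_2(\|h\|_2^2-\|h\|_{1+q}^2)+\lambda_1\|h\|_{1+q}^2$. □

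**Theorem 2.4.** *Every cone satisfies $\theta_*\,(\beta-\mu(Z))\le d$.*

*Proof.* This is clear if $d=1$ or $d\ge\beta$. If $d=2$ and $g$ has a zero, it follows from Lemma 2.1 and the definition of $\theta_*$.

Suppose next that $d\ge2$ and $g$ has one sign, say $g\ge0$. Picone's inequality gives
$$\int|\nabla h|^2\ge\int\frac{\beta(\beta+d-2)g-g^q}{g+\sigma}\,h^2\qquad(\sigma>0).$$
If the numerator in (3) is finite, then $h=0$ a.e. on $\{g=0\}$. Letting $\sigma\to0$ and multiplying by $q$, we obtain $\lambda(Z)\ge(\beta-2)(\beta+d-2)$. Therefore
$$\mu(Z)>\beta-2\quad\text{for cones of one sign.}\tag{6}$$
This completes the case $d=2$.

It remains to treat $3\le d\le m$. Put
$$\nu=\beta-\frac d{\theta_*}=\min\Big\{\beta-d,\ \frac{d\mu_*-(d-2)\beta}2\Big\}.$$
We may assume $\nu>0$. By Lemma 2.3 it suffices to show that $\nu(\nu+d-2)\le\min\{\lambda_1,\lambda_2\}$.

Lemma 2.2 gives $\mu_*^2\le c\,s(2\beta-s)$, where $c=\min\{1,(2+q)^2/8\}$. By the arithmetic–geometric mean inequality,
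$$d\mu_*\le\frac{cd^2s}{2(d-2)}+\frac{(d-2)(2\beta-s)}2,$$
and hence
$$\nu\le\frac{cd^2-(d-2)^2}{4(d-2)}\,s\le\frac{d-1}{d-2}\,s.\tag{7}$$
There are four cases.

- If $d=m$, then $\nu\le\beta-d=s$, so $\nu(\nu+d-2)\le(d-1)s$. Here $\lambda_1>(1-2/d)(3d-2)s\ge(d-1)s$ and $\lambda_2>d-1$.
- If $4\le d<m$, then (7) gives $\nu(\nu+d-2)\le\frac74(d-1)s$. Here $\beta>5$ and $q>3/5$, so $\lambda_1>\frac95ds$ and $\lambda_2>\frac52(d-1)$.
- If $d=3$ and $m\ge5$, then (7) gives $\nu(\nu+1)\le6s$. Here $\lambda_1>\frac{33}5s$ and $\lambda_2\ge5+s\ge6s$.
- If $d=3$ and $m=4$, then $1/2<q\le3/5$ and $c\le0.845$. By (7), $\nu\le\frac53s$ and $\nu(\nu+1)\le\frac{40}9s$. Here $\lambda_1>\frac92s$ and $\lambda_2=4+s\ge5s$. □

*Proof of Theorem 1.2.* Note that $\theta_*<1$ exactly when $\mu_*<\beta-2$. Part (c) follows from $0<\mu_*\le\sqrt{2s\beta}$ and $2/\beta=1-q$.

(b) If $1/3<q\le2/5$, then $m=3$ and $s\le1/3$. Lemma 2.2 gives
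$$\mu_*^2\le0.72\,s(6+s)<(1+s)^2=(\beta-2)^2.$$
If $q>1/2$, then $m\ge4$ and $(\beta-2)^2-(\beta^2-m^2)\ge m(m-4)$. This settles $m\ge5$. For $m=4$ we use in addition the factor $(2+q)^2/8<1$.

(a) If $q\le1/3$, then $m=2$, and Lemma 2.3 gives $\mu_*^2\ge\min\{q(\beta^2-4),\beta/2\}>(\beta-2)^2$.

Let $q=1/2$, so that $\beta=4$, $\gamma=3/4$ and $k\in\{2,3\}$. We must show that $\mu_k^2\ge4$. The formula
$$R(\tau)=\gamma\int_0^1\big(\xi+(1-\xi)\tau^2\big)^{\gamma-1}d\xi$$
shows that $R$ is a decreasing convex function of $\tau^2$. Thus $R(\sin\phi)\le\cos^2\phi+\frac34\sin^2\phi$. From $T(\kappa)=\pi/k$ and the Cauchy–Schwarz inequality,
$$\frac1{k^2}\le\frac2\pi\int_0^{\pi/2}\frac{d\phi}{(16-\kappa)\cos^2\phi+(16-\frac34\kappa)\sin^2\phi}=\big((16-\kappa)(16-\tfrac34\kappa)\big)^{-1/2}.$$
It follows that $\kappa>11$ for $k=2$ and $\kappa>7.6$ for $k=3$.

Let $l=\pi/(2k)$. By (4), $\phi$ is convex on $(0,l)$, so $g_k(t)\le A\pi t/(2l)$ there. Since $A^{-1/2}=3\kappa/4$,
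$$\tfrac12g_k^{-1/2}\ge\tfrac38\kappa\sqrt{2/\pi}\,\sqrt{l/t}\ge\tfrac w2\sqrt{l/t},$$
where $w=6$ for $k=2$ and $w=9/2$ for $k=3$.

The function $\psi=w(\sqrt{lt}-t)$ vanishes at $0$ and $l$, and $0\le\psi\le wl/4$. Expanding $\int_0^l(h'-\psi h)^2\ge0$ gives, for every $h\in H^1(0,l)$,
$$\int_0^l\big(h'^2+\tfrac12g_k^{-1/2}h^2\big)\ge\int_0^l\big(\tfrac w2\sqrt{l/t}-\psi'-\psi^2\big)h^2\ge\Big(w-\frac{w^2l^2}{16}\Big)\int_0^lh^2.$$
The two constants are $6-(3\pi/8)^2$ and $\frac92-(3\pi/16)^2$, and both exceed $4$. Summing over the $4k$ half-arches completes the proof. □

## 3. On the Hölder dependence of the null set.

In this section a *solution* is a function $y$, in $W^{2,p}_{\rm loc}(D)$ for all finite $p$, with $Ly=f(y)$ and $|y|\le M^{1/q}$ in $D$. Constants do not depend on the solution. The rescaling
$$y_{x,r}(\xi)=r^{-\beta}y(x+r\xi)$$
solves the same equation with coefficients $a_{ij}(x+r\xi)$ and $rb_i(x+r\xi)$.

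We use the maximum principle and interior estimates of [14, Chapter 9]. In particular, since $L(y^2)\ge0$, the local maximum principle [14, Theorem 9.20] gives
$$\sup_{B_{r/2}(x)}y^2\le Cr^{-N}\int_{B_r(x)}y^2\qquad\text{if }B_r(x)\subset D.\tag{8}$$

**Lemma 3.1.** *There is $c_0>0$ such that $\max_{\partial B_r(x)}|y|\ge c_0r^\beta$ whenever $y(x)\ne0$, $\overline{B_r(x)}\subset D$ and $r\le1$. For $L=\Delta$, any radius is allowed and $c_0=c_0(N,q)$. Moreover, almost every point of $N(y)\cap D$ is an interior point of $N(y)$.*

*Proof.* For small $c_0$ the function $c_0|\cdot-x|^\beta$ is a supersolution. Comparing it with $\pm y$ gives the first assertion.

At a density point $x$ of $N(y)$, (8) gives $\sup_{B_{r/2}(x)}|y|\le o(1)\sup_{B_r(x)}|y|$. By iteration, $\sup_{B_r(x)}|y|=o(r^\beta)$. The first assertion then forces $y=0$ in $B_{r/2}(x)$ for small $r$. □

A sign-changing solution need not vanish to order $\beta$ at every zero. At points of the dead core, however, there is a uniform bound. Define
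$$\Theta(x,r)=\int_{B_r(x)}\frac{|(z-x)\cdot\nabla y(z)-\beta y(z)|^2}{|z-x|^{N+2\beta}}\,dz.$$

**Lemma 3.2.** *There are $C_0$ and $0<r_1<\operatorname{dist}(B,\partial D)$ such that, for all $x\in B\cap\operatorname{int}N(y)$ and $r\le r_1$,*
$$\sup_{B_r(x)}|y|\le C_0r^\beta,\qquad\Theta(x,r)\le C_0.$$

*Proof.* After an affine change of variables with uniformly bounded distortion, we may assume $x=0$ and $a_{ij}(0)=\delta_{ij}$. Write $y_r=y_{0,r}$. In $B_1$,
$$\Delta y_r=f(y_r)+e_r,\qquad|e_r|\le Cr\big(|\nabla^2y_r|+|\nabla y_r|\big).$$
Put
$$H(r)=\int_{\partial B_1}y_r^2,\qquad Q(r)=\int_{B_1}|\nabla y_r|^2-\beta H(r).$$
Both functions vanish for small $r$. Let $r_0\le1$ be a small constant, and let $\Lambda=\max_{0<r\le r_0}e^{\sqrt r}H(r)$ be attained at $\rho$. We claim that $\Lambda\le C$. Since $y$ is bounded, we may assume $\Lambda\ge1$ and $\rho<r_0/4$.

For $r\le r_0/4$ we have $\int_{B_4}y_r^2\le C\Lambda$. By (8) and interior estimates,
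$$\|y_r\|_{C^1(\overline B_1)}+\|y_r\|_{H^2(B_1)}\le C\sqrt\Lambda,\qquad\|e_r\|_{L^2(B_1)}\le Cr\sqrt\Lambda.\tag{9}$$

Let $Y$ be a homogeneous harmonic polynomial of degree $j\le m$, normalized in $L^2(\partial B_1)$, and put $c_Y(r)=\int_{\partial B_1}y_rY$. Green's formula gives
$$rc_Y'+(\beta-j)c_Y=\int_{B_1}Y\Delta y_r.$$
Since $\beta>j$ and $c_Y$ vanishes for small $r$, integration yields $|c_Y(\rho)|\le C(\Lambda^{q/2}+\rho\sqrt\Lambda)$. Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. By Dirichlet's principle,
$$Q(\rho)\ge\sum_{j\ge0}(j-\beta)\|\Pi_jy_\rho\|^2_{L^2(\partial B_1)}\ge-C(\Lambda^q+\rho^2\Lambda).$$

The inequality $H(\rho)\ge\Lambda/e$ and the gradient bound in (9) imply $\int_{B_1}|y_\rho|^{1+q}\ge c\Lambda^{(1+q)/2}$. Since $\rho$ is an interior maximum point,
$$-\frac{\sqrt\rho}{4e}\Lambda\ge\frac\rho2H'(\rho)=Q(\rho)+\int_{B_1}\big(|y_\rho|^{1+q}+e_\rho y_\rho\big)\ge c\Lambda^{(1+q)/2}-C\Lambda^q-C\rho\Lambda.$$
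These constants are independent of $r_0$. Choosing $C\sqrt{r_0}\le1/(4e)$, we get $c\Lambda^{(1+q)/2}\le C\Lambda^q$. This proves the claim, and with it the growth bound.

Finally, let $W(r)=Q(r)+\frac2{1+q}\int_{B_1}|y_r|^{1+q}$ and $\dot y_r=\xi\cdot\nabla y_r-\beta y_r=r\partial_ry_r$. Integration by parts gives the Weiss identity
$$rW'(r)=2\int_{\partial B_1}\dot y_r^2-2\int_{B_1}e_r\dot y_r.\tag{10}$$
For $r\le r_0/4$, $W$ is bounded and the last integral is $O(r)$. Dividing by $r$ and integrating bounds $\Theta(0,r_0/4)$. □

The next lemma says that the difference of two solutions close to a cone decays toward its spine.

**Lemma 3.3.** *Let $Z$ be a cone and $0<\nu<\min\{\mu(Z),\beta\}$. Let the coefficients of $L_n$ converge uniformly in $B_2$ to those of $\Delta$. Suppose that $y_n,\tilde y_n$ solve $L_ny=f(y)$ in $B_2$, that both converge uniformly to $Z$, and that $|y_n-\tilde y_n|\le\varepsilon_n$ in $B_2$, where $\varepsilon_n>0$. Then*
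$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\sup_{B_t}|y_n-\tilde y_n|\le C(Z,\nu)\,t^\nu\qquad(0<t<1).$$

*Proof.* Let $v_n=(y_n-\tilde y_n)/\varepsilon_n$. We have $|f(a)-f(b)|\ge q\max\{|a|,|b|\}^{q-1}|a-b|$. Hence there are positive numbers $\sigma_n\to0$ such that
$$L_n(\pm v_n)\ge V_n\,(\pm v_n)\quad\text{on }\{\pm v_n>0\},\qquad V_n=q(|Z|+\sigma_n)^{q-1}.$$
We may therefore compare $|v_n|$ with positive supersolutions of $-L_n+V_n$.

Put $c_1=q(\|g\|_\infty+1)^{q-1}$ and fix $\tau\in(0,1)$. For large $n$ we have $V_n\ge c_1/(|x'|^2+\tau^2)$. Let $x_0\in B_1$ lie on the spine. The function $\Psi=(|x-x_0|^2+\tau^2)^{\alpha/2}$ satisfies
$$L_n\Psi\le\frac{C\alpha\Psi}{|x-x_0|^2+\tau^2}\le V_n\Psi\quad\text{in }B_1(x_0),$$
for a small $\alpha\in(0,1)$ independent of $\tau$. Also $\Psi\ge1$ on $\partial B_1(x_0)$. Thus, for large $n$,
$$|v_n|\le2\tau^\alpha\quad\text{in }B_1\cap\{|x'|\le\tau\}.\tag{11}$$

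As $\sigma\downarrow0$, the first eigenvalue of $-\Delta_S+q(|g|+\sigma)^{q-1}$ increases to $\lambda(Z)$, by Rellich's theorem and monotone convergence. Fix $\sigma\in(0,1)$ for which it exceeds $\nu(\nu+d-2)$. Let $h$ be a positive first eigenfunction if $d\ge2$, and let $h=1$ if $d=1$. With $V=q|x'|^{-2}(|g|+\sigma)^{q-1}$, we have off the spine
$$(-\Delta+V)(|x'|^\nu h)\ge c_2|x'|^{\nu-2},\qquad c_2>0,$$
$$(-\Delta+V)|x''|^\beta\ge c_1|x'|^{-2}|x''|^\beta-C|x''|^{\beta-2}\ge-C'|x'|^{\beta-2}.$$
So, for a small $c_3>0$, the function $\Phi=|x'|^\nu h+c_3|x''|^\beta$ is a strict supersolution of $-\Delta+V$ in $\overline B_1\setminus\{x'=0\}$. It has a positive minimum on $\partial B_1$.

On $\overline B_1\cap\{|x'|\ge\tau\}$ we have $L_n\Phi\le V\Phi\le V_n\Phi$ for large $n$. Comparison and (11) give $|v_n|\le C\Phi+2\tau^\alpha$ in $B_1$, with $C$ independent of $\tau$. Let $n\to\infty$ and then $\tau\to0$. □

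Fix $0<\theta<\theta_*$. For two solutions $y,\tilde y$, put
$$E=B\cap\operatorname{int}N(y)\cap S(\tilde y),\qquad\varepsilon(x,r)=r^{-\beta}\sup_{B_{3r}(x)}|y-\tilde y|,\qquad\mathcal M(x,r)=r^N\varepsilon(x,r)^\theta.$$
The function $\Theta$ always refers to $y$.

**Lemma 3.4.** *There is $0<\delta<\min\{r_1,1/4\}$, independent of $y$ and $\tilde y$, with the following property. Let $x\in E$, $r\le\delta^2$ and $\varepsilon(x,r)\le\delta$. Let $F\subset E\cap B_r(x)$ be a set all of whose points $z$ satisfy*
$$\Theta(z,r/\delta)-\Theta(z,\delta r)\le\delta.\tag{12}$$
*Then $F$ can be covered by finitely many balls $B_{r'}(z_i)$, with $z_i\in F$ and $r'\le r$, such that $\sum_i\mathcal M(z_i,r')\le\frac12\mathcal M(x,r)$.*

*Proof.* Otherwise there are counterexamples $y_n,\tilde y_n,x_n,r_n,F_n$ with $\delta_n\to0$ and $F_n\ne\emptyset$. Let $Y_n,\tilde Y_n$ be the rescalings at $(x_n,r_n)$, and let $F_n'=(F_n-x_n)/r_n$.

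By Lemma 3.2, a subsequence of $Y_n$ converges in $C^1_{\rm loc}(\mathbb R^N)$ to a solution $Y$ of an equation with constant coefficients and no drift. Also $\tilde Y_n\to Y$ uniformly in $B_3$. Since $\tilde y_n(x_n)\ne0$, Lemma 3.1 shows that $Y\not\equiv0$.

Let $\Gamma\subset\overline B_1$ be the nonempty set of subsequential limits of points of $F_n'$. By (12),
$$(\xi-\zeta)\cdot\nabla Y(\xi)=\beta Y(\xi)\qquad(\zeta\in\Gamma,\ \xi\in\mathbb R^N).$$
Subtracting two of these identities gives $(\zeta-\zeta')\cdot\nabla Y=0$ for $\zeta,\zeta'\in\Gamma$. Thus an affine change of variables turns $Y$ into a cone $Z$, and $\Gamma$ lies in the $(N-d)$-dimensional affine subspace $\Pi$ corresponding to its spine. By Theorem 2.4 we can choose $0<\nu<\min\{\mu(Z),\beta\}$ with $\theta(\beta-\nu)<d$.

For small $t$, cover $\Pi\cap\overline B_1$ by at most $Ct^{d-N}$ open balls $B_{t/2}(\zeta_i)$ centered on that set. For large $n$ they cover $F_n'$. Apply Lemma 3.3 at each $\zeta_i$, after the affine change and a fixed dilation. For large $n$ we get
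$$\sup_{B_{4t}(\zeta_i)}|Y_n-\tilde Y_n|\le Ct^\nu\varepsilon(x_n,r_n),$$
with $C$ independent of $t$ and $i$.

Discard the balls which miss $F_n'$. Replace each remaining ball by the ball of radius $t$ centered at one of its points in $F_n'$. Scaling back, we obtain a covering of $F_n$ with
$$\sum_i\mathcal M(z_i,tr_n)\le Ct^{\,d-\theta(\beta-\nu)}\mathcal M(x_n,r_n).$$
For small $t$ this is a contradiction. □

**Theorem 3.5.** *Let $0<\theta<\theta_*$, and let $B'\subset D$ be the closed $r_1$-neighborhood of $B$. Any two solutions satisfy*
$$|(N(y)\div N(\tilde y))\cap B|\le C\sup_{B'}|y-\tilde y|^\theta.$$

*Proof.* By symmetry and Lemma 3.1 it suffices to estimate $|E|$. Fix $\tau>0$ and let $E_\tau=E\cap\{|\tilde y|\ge\tau\}$. For an integer $j\ge-1$, let $K_j\ge0$ be the least constant such that
$$\big|\{z\in E_\tau\cap B_r(x):\Theta(z,r/\delta)\le j\delta\}\big|\le K_j\,\mathcal M(x,r)\tag{13}$$
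for all $x\in E_\tau$ and $r\le\delta^2$. Then $K_{-1}=0$. Every $K_j$ is finite, because $\varepsilon(x,r)\ge\tau$.

If $\varepsilon(x,r)>\delta$, the left side of (13) is at most $|B_1|\delta^{-\theta}\mathcal M(x,r)$. Otherwise, split the set in (13) according to whether (12) holds.

The part where (12) holds has measure at most $\frac12K_j\mathcal M(x,r)$, by Lemma 3.4 and the monotonicity of $\Theta$ in the radius.

On the other part, $\Theta(z,\delta r)\le(j-1)\delta$. Cover it by at most $C\delta^{-2N}$ balls of radius $\delta^2r$ centered in it. Each center $z$ satisfies $\varepsilon(z,\delta^2r)\le\delta^{-2\beta}\varepsilon(x,r)$. This part therefore has measure at most $C\delta^{-2\beta\theta}K_{j-1}\mathcal M(x,r)$.

Altogether,
$$K_j\le|B_1|\delta^{-\theta}+\tfrac12K_j+C\delta^{-2\beta\theta}K_{j-1}.$$
By induction, each $K_j$ is bounded independently of $\tau$, $y$ and $\tilde y$. For $j=\lceil C_0/\delta\rceil$, the condition on $\Theta$ in (13) is automatic by Lemma 3.2. Cover $E_\tau$ by a bounded number of balls of radius $\delta^2$ centered in it, and let $\tau\to0$. □

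**Remark 1.** For nonnegative solutions, only nonnegative cones occur in Lemma 3.4. By (6) and the formula for $d=1$, they satisfy $\beta-\mu(Z)\le d$. Theorems 3.5 and 1.1(i) therefore hold with every $\theta<1$ when the solutions, respectively the controls, are nonnegative.

## 4. On the optimality of the exponent.

We now construct the examples, with $L=\Delta$. Choose $k$ with $\mu_k=\mu_*$. In polar coordinates in the plane, put $g=g_k$, $Z=r^\beta g(t)$ and $\Sigma=\{r>0,\ 0<t<\pi/k\}$. The first step is to open a dead core at the vertex of $Z$.

**Lemma 4.1.** *There is a solution $P\in C^2(\mathbb R^2)$ of $\Delta P=f(P)$, odd across every nodal line of $Z$, such that $P=0$ in $B_1$, $0\le P\le Z$ in $\Sigma$, and $P/Z\to1$ uniformly in $\Sigma$ as $r\to\infty$.*

*Proof.* For $R>2$ and $a\in[0,1]$, let $P_{R,a}$ be the solution in $B_R$ with boundary values $aZ$. By uniqueness it has the odd symmetries of $Z$. By comparison, $0\le P_{R,a}\le Z$ in $\Sigma\cap B_R$, and $P_{R,a}$ depends continuously on $a$ in the uniform norm.

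We have $P_{R,0}=0$ and $P_{R,1}=Z$, and Lemma 3.1 gives $\max_{\overline B_2}|Z|\ge c_0$. Choose $a$ so that $\max_{\overline B_2}|P_{R,a}|=c_0/2$. Then $P_{R,a}=0$ in $B_1$, again by Lemma 3.1. A subsequential limit as $R\to\infty$ is an entire solution $P\not\equiv0$ with all the required properties except possibly the last.

Since $|P|\le|Z|$, the function $W$ in (10) is bounded on $(0,\infty)$. Here $e_r=0$, so $\Theta(0,\infty)<\infty$. Every $C^1_{\rm loc}$ limit of the rescalings $r^{-\beta}P(r\,\cdot)$ as $r\to\infty$ is therefore homogeneous. It is nonzero by Lemma 3.1.

The arches of its profile have length at most $\pi/k<\pi$, so its zeros are simple by the proof of Lemma 2.1. The profile is nonnegative on $[0,\pi/k]$ and vanishes at both ends, so it is $g_k$. Thus the rescalings converge to $Z$ in $C^1_{\rm loc}$. They vanish on $\partial\Sigma$, and $g'\ne0$ at $0$ and $\pi/k$, so the quotient converges uniformly. □

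Next we find a positive perturbation of $P$ whose growth is only slightly faster than $r^{\mu_*}$.

**Lemma 4.2.** *Let $\mu_*<\nu<\beta$. There are $R\ge1$, a locally Lipschitz function $v\ge0$ on $\mathbb R^2$, and $0\le V\in L^1_{\rm loc}(\mathbb R^2)$ such that $S(v)=\{r>R\}$, $P>0$ in $\Sigma\setminus B_R$, and*
$$v+|x\cdot\nabla v|\le Cr^\nu,\qquad\Delta v\ge Vv\ \text{ in distributions},\tag{14}$$
$$f(P(x)+\xi)-f(P(x))\le V(x)\,\xi\qquad\text{for a.e. }x\text{ and all }0\le\xi\le v(x).\tag{15}$$

*Proof.* For $0<\eta<1/4$, put
$$V_\eta(t)=|g|^{q-1}\Big(q(1-2\eta)^{q-1}+3\chi_{\{|g|<\eta\}}\Big).$$
The zeros of $g$ are simple, so $V_\eta\to q|g|^{q-1}$ in $L^1(\mathbb S^1)$ as $\eta\to0$. Functions in $H^1(\mathbb S^1)$ are bounded. Testing with an almost minimizer of (3), we can therefore fix $\eta$ so that the first periodic eigenvalue $\alpha^2$ of $-d^2/dt^2+V_\eta$ satisfies $0<\alpha\le\nu$. Its eigenfunction $h\in W^{2,1}(\mathbb S^1)\subset C^1(\mathbb S^1)$ can be taken strictly positive.

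Choose $R\ge1$ with $|P|\ge(1-\eta)|Z|$ for $r\ge R$. Set $v=V=0$ for $r\le R$, and
$$v=c\,(r^\alpha-R^{2\alpha}r^{-\alpha})\,h(t),\qquad V=r^{-2}V_\eta(t)\qquad\text{for }r>R,$$
with $c>0$ so small that $v\le\eta^2r^\beta$. Then $\Delta v=Vv$ for $r>R$, and the radial derivative of $v$ jumps upward at $r=R$. This proves (14).

To prove (15), let $r>R$. Where $|g|\ge\eta$ we have $\xi\le\eta|Z|$, so $f'\le q\big((1-2\eta)|Z|\big)^{q-1}$ on $[P,P+\xi]$. Where $0<|g|<\eta$ we use the elementary bound
$$f(P+\xi)-f(P)\le2|P|^{q-1}\xi\le3|Z|^{q-1}\xi.$$
Since $|Z|^{q-1}=r^{-2}|g|^{q-1}$, both cases give (15). □

We return to problem (1) in dimension $N$. By translating and rescaling, we may assume $\overline B_5\subset\omega$. Take $D=B_2$ and fix smooth functions with values in $[0,1]$ as follows:

- $\zeta\in C_c^\infty(B_5)$, with $\zeta=1$ in $B_4$;
- a radial $\psi\in C_c^\infty(B_4)$, with $\psi=1$ in $B_3$;
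- $\varphi\in C_c^\infty(B_5\setminus\overline B_2)$, with $\varphi=1$ in $B_4\setminus B_3$.

**Example 1.** Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{N-2}$, and take $B=\overline B_1\cap(\overline\Sigma\times\mathbb R^{N-2})$. Fix $\nu\in(\mu_*,\beta)$. For small $\rho>0$ put
$$P^\rho(x)=\rho^\beta P(x'/\rho),\qquad v^\rho(x)=\rho^\beta v(x'/\rho),$$
$$y^\rho=\zeta P^\rho,\qquad u^\rho=-\Delta y^\rho+f(y^\rho).$$
The control $u^\rho$ is supported in $\overline B_5\setminus B_4$, and $y^\rho$ is its state. By $|P^\rho|\le|Z|$ and interior gradient estimates, $u^\rho$ is bounded independently of $\rho$.

By (14) and (15), the compactly supported Lipschitz function $\underline y=y^\rho+\psi v^\rho$ satisfies, in distributions,
$$-\Delta\underline y+f(\underline y)-u^\rho\le-2\nabla\psi\cdot\nabla v^\rho-v^\rho\Delta\psi\le C_1\rho^{\beta-\nu}\varphi.$$
The last step uses that $\psi$ is radial, so that the only derivative of $v^\rho$ which occurs is $x'\cdot\nabla_{x'}v^\rho$. Let $\tilde y$ be the state of $u^\rho+\varepsilon\varphi$, where $\varepsilon=C_1\rho^{\beta-\nu}$. Weak comparison gives
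$$\tilde y\ge y^\rho+\psi v^\rho.\tag{16}$$

We show that $\tilde y$ is positive on a definite part of the dead core of $y^\rho$. Let $c_4=\min_{r=2R}v>0$. Let $a\in[1,R]$ be the radius of the largest disc about the origin on which $P$ vanishes. By symmetry there are points $z\in\Sigma$ with $P(z)>0$ and $|z|$ arbitrarily close to $a$. Move such a point radially into that disc. This gives a small vector $e\in\mathbb R^2$, a disc $O\subset\Sigma\cap\{r<a\}$ and $c_5>0$ such that
$$|P(\cdot+e)-P|\le c_4\ \text{ for }r\le2R,\qquad P(\cdot+e)\ge c_5\ \text{ in }O.$$

For $|x_0''|\le1/2$, consider the cylinder $\{|x'|<2R\rho,\ |x''-x_0''|<1\}$, which lies in $B_2$ for small $\rho$. In it define
$$w=\rho^\beta P(x'/\rho+e)-c_4\rho^\beta\Big(|x''-x_0''|^2+\frac{N-2}2\big(4R^2\rho^2-|x'|^2\big)\Big).$$
If $N=2$, the cylinder is a disc and the subtracted term is zero. In all cases that term is harmonic and nonnegative, so $w$ is a subsolution.

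On the lateral boundary, $w\le P^\rho+c_4\rho^\beta\le\tilde y$ by (16). On the rest of the boundary, $w\le P^\rho\le\tilde y$. Hence $w\le\tilde y$ in the cylinder. For small $\rho$ we obtain
$$\tilde y(x',x_0'')\ge\rho^\beta(c_5-C\rho^2)>0=y^\rho(x',x_0'')\qquad(x'\in\rho O).$$
Since $\tilde y\ge y^\rho\ge0$ throughout $B$, we conclude that
$$J_1(u^\rho+\varepsilon\varphi)-J_1(u^\rho)\ge c\rho^2=c'\varepsilon^{2/(\beta-\nu)}.\tag{17}$$

**Example 2.** A flat free boundary excludes exponents larger than $1$. Take $B=\overline B_1$, $y=\zeta c_\beta(x_1)_+^\beta$ and $u=-\Delta y+f(y)$. Put $w=x_1+\rho\psi$ and $\underline y=\zeta c_\beta w_+^\beta$. In $B_4$,
$$-\Delta\underline y+f(\underline y)=c_\beta\beta\,w_+^{\beta-2}\big((\beta-1)(1-|\nabla w|^2)-w_+\Delta w\big).$$
This is $O(\rho)$ and vanishes in $B_3$. Outside the support of $\psi$ we have $\underline y=y$. So $\underline y$ is a subsolution for the control $u+\varepsilon\varphi$ with $\varepsilon=C\rho$, and
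$$J_1(u+\varepsilon\varphi)-J_1(u)\ge|B_1\cap\{-\rho<x_1\le0\}|\ge c\,\varepsilon.\tag{18}$$

We can now prove the main result.

*Proof of Theorem 1.1.* (i) Let $w\ge0$ solve $-Lw=|u-\tilde u|\chi_\omega$ in $\Omega$, with $w=0$ on $\partial\Omega$. By comparison, $|y_u-y_{\tilde u}|\le w$.

Since $a_{ij}\in C^1$, the operator $L$ can be written in divergence form with bounded drift. By the Fredholm alternative, the adjoint problem $-L^*\phi=1$ has a solution $\phi\in H_0^1(\Omega)$, and it is bounded [14, Theorem 8.15]. Hence
$$\int_\Omega w=\int_\omega\phi\,|u-\tilde u|\le C\|u-\tilde u\|_{L^1(\omega)}.$$
As $Lw=0$ in $D$, the local maximum principle gives $\sup_{B'}w\le C\|u-\tilde u\|_{L^1(\omega)}$. Theorem 3.5 now yields the estimate.

(ii) If $\theta_*=1$, use (18). If $\theta_*<1$ and $\theta>\theta_*=2/(\beta-\mu_*)$, choose $\nu\in(\mu_*,\beta)$ with $2/(\beta-\nu)<\theta$, and let $\rho\to0$ in (17). In either case take $M$ larger by $1$ than the uniform bound on the unperturbed controls. The sets $B$ and $D$, the number $M$ and the function $\varphi$ are independent of $\theta$. □
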